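\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem*{Remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}
\newcommand{\wall}{^{\mathrm{wall}}}
\newcommand{\fix}{^{\mathrm{fix}}}
\newcommand{\des}{^{\mathrm{des}}}
\newcommand{\sub}{^{\mathrm{sub}}}
\newcommand{\lid}{^{\mathrm{top}}}
\newcommand{\side}{^{\mathrm{side}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
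\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Attainable Flows of a Microchannel Cooling System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which coolant velocities can be produced by changing only the wall of a three-dimensional cooling system, modeled by the Stokes equations with a fixed inflow. We prove that every divergence free field with the correct boundary values is a strong $L^2$ limit of such velocities. The approximating domains arise from a given Lipschitz domain by the speed method and differ from it by arbitrarily little volume and surface area. Consequently, the momentum equation can be deleted from the shape optimization problem of Blauth, Leith\"auser, and Pinnau without changing its infimum. We deduce that a local minimizer must meet the heat target exactly and that its wall must be a minimal surface outside the tracked subdomain. If the outlet is sufficiently far away, no minimizer exists.

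\medskip
\noindent\textsc{Keywords.} Shape Optimization, Approximate Controllability, Stokes Flow, Relaxation, Microchannels

\medskip
\noindent\textsc{AMS subject classifications.} 49Q10, 49J45, 76D07, 93B05
\end{abstract}

\maketitle

\section{Introduction}

The performance of a microchannel cooler depends on how the coolant is distributed inside it. The device has no moving parts, so its designer can influence this distribution only through the geometry. Blauth, Leith\"auser, and Pinnau formulated this task as a shape optimization problem, solved it numerically in \cite{blp_model}, and proved its shape differentiability in \cite{blp}. Their cost functional tracks a desired heat absorption and a desired velocity and penalizes the perimeter. They deliberately leave out the pressure drop, and they leave the existence of a minimizer open. This raises a question that precedes the optimization: \emph{which velocities can be tracked at all, and how much perimeter does this cost?}

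Controllability by the shape of the domain has mostly been studied after linearization or discretization. Chenais and Zuazua \cite{chenais} treat an elliptic equation, and Touboul \cite{touboul} treats the heat and wave equations. The work closest to our question is that of Leith\"auser, Pinnau, and Fe{\ss}ler \cite{lpf}. They show, for smooth planar domains, that the linearized map from the shape to the wall shear stress of a Stokes flow has dense range up to a finite dimensional space. Large changes of the geometry are the subject of homogenization. Many small obstacles produce a friction term \cite{cioranescu,allaire,dgr}, which underlies the relaxation of Dirichlet problems \cite{buttazzo}. Such a term is also used in the topology optimization of flows \cite{borrvall}, where it was found numerically that winding channels can reverse the velocity at a point \cite{olesen}. Since friction only removes energy, one might expect the attainable flows to form a small set. Accordingly, works that optimize heat transfer over all incompressible fields, such as \cite{alben}, appeal to an external body force to realize them.

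The main result of this paper is that no such force is needed. For a three-dimensional Lipschitz cooler with a nonzero inflow, the $L^2$ limits of Stokes velocities under deformations of vanishing volume and area are \emph{exactly} the fields in the closure of all divergence free fields with the given boundary values (Theorem~\ref{thm:main}). This includes, for example, closed vortices that circulate an arbitrary multiple of the inflow. The result is nonlinear and global, and the topology of the domain does not change. We are not aware of an earlier characterization of this set. We then derive necessary optimality conditions that are much stronger than the vanishing of the shape derivative, and we answer the existence question of \cite{blp} in the negative for a class of geometries (Theorem~\ref{thm:local} and Corollary~\ref{cor:nonexistence}).

The proof places a throttle behind the inlet to create a reservoir at high pressure. Thin tubes lead from there to small porous blades. An explicit solution shows that such a blade drives a flow of size one while it emits an arbitrarily small flux, and a small blade acts as a point force. The underlying effect has a precedent in the work of Spagnolie and Lauga \cite{spagnolie}, who observed that normal jets of fixed flux propel a spheroid arbitrarily fast as it becomes slender. The strategy of assembling passive elements in successive limits is in the spirit of the closure theorem for elasticity of Camar-Eddine and Seppecher \cite{camar}.

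We proceed as follows. Section~\ref{sec:problem} contains the model and the definition of attainability, and Section~\ref{sec:solenoidal} collects tools for divergence free fields. In Section~\ref{sec:resistances} we realize friction terms and the reservoir by the speed method. The main theorem is proved in Section~\ref{sec:attainability} and applied to the optimization problem in Section~\ref{sec:consequences}.

\section{Problem Formulation}\label{sec:problem}

We first fix the notation and then recall the model and the cost functional of \cite{blp}.

\subsection{Basic Notations}

A domain is a bounded, open, connected subset of $\R^3$. The cooler is a Lipschitz domain $\Omega$ with outer normal $n$, whose boundary $\Gamma$ is the disjoint union of $\Gamma\inn$, $\Gamma\out$, and $\Gamma\wall$. We put $\Gamma\fix=\overline{\Gamma\inn\cup\Gamma\out}$. We write $|A|$ for the volume of a solid set or the area of a surface, $\|\cdot\|_A$ for the corresponding $L^2$ norm, and $B_r$ for the ball of radius $r$ about the origin. Divergence free fields are called solenoidal, and $C^\infty_{0,\sigma}(D)$ denotes the smooth solenoidal fields with compact support in $D$.

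Let $\Xi_0$ be the space of all $\V\in C_0^\infty(\R^3;\R^3)$ that vanish near $\Gamma\fix$, and let $\Phi_t^\V$ be the flow of $\V$. The image of a Lipschitz domain under a smooth diffeomorphism is again Lipschitz \cite{hmt}.

\subsection{Mathematical Model}

The velocity and pressure of the coolant satisfy
\begin{equation}\label{eq:stokes}
\begin{gathered}
-\mu\Delta u+\nabla p=0,\qquad \Div u=0\quad\text{in }\Omega,\\
u=u\inn\ \text{on }\Gamma\inn,\qquad u=0\ \text{on }\Gamma\wall,\qquad \mu\,\partial_nu-pn=0\ \text{on }\Gamma\out.
\end{gathered}
\end{equation}
The parameters $\mu,\kappa,\rho,C_p,\alpha$ are positive constants. The following is assumed throughout.

\begin{Assumption}\label{ass}
The sets $\Gamma\inn$ and $\Gamma\out$ are nonempty, relatively open, and have disjoint closures, and $\Gamma\fix\neq\Gamma$. The field $u\inn\in H^1(\Omega)^3$ vanishes on $\Gamma\wall$, and on $\Gamma\inn$ we have $u\inn\cdot n\le0$ and $u\inn\cdot n\not\equiv0$. The temperatures $T\inn\in H^1(\R^3)\cap L^\infty(\R^3)$ and $T\wall\in H^2_{\mathrm{loc}}(\R^3)$ satisfy $T\wall>\sup T\inn$ everywhere.
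\end{Assumption}

The inflow need not be small. We define
\[
\begin{aligned}
X(\Omega)&=\{w\in H^1(\Omega)^3 : \Div w=0,\ w=u\inn\text{ on }\Gamma\inn,\ w=0\text{ on }\Gamma\wall\},\\
Z(\Omega)&=\{v\in H^1(\Omega)^3 : \Div v=0,\ v=0\text{ on }\Gamma\inn\cup\Gamma\wall\},
\end{aligned}
\]
and omit the argument when it is clear. The weak solution $u(\Omega)$ of \eqref{eq:stokes} exists \cite{blp} and is the unique minimizer of $\|Dw\|_\Omega^2$ over $X$.

For an arbitrary $w\in X$ we set
\[
c_w(T,S)=\int_\Omega\kappa\nabla T\cdot\nabla S+\rho C_p\,(w\cdot\nabla T)\,S\dx+\int_{\Gamma\wall}\alpha TS\ds .
\]
With $H^1_{\mathrm{in}}=\{S\in H^1(\Omega):S=0\text{ on }\Gamma\inn\}$, the temperature $T(\Omega,w)\in T\inn+H^1_{\mathrm{in}}$ is defined by
\begin{equation}\label{eq:temp}
c_w(T,S)=\int_{\Gamma\wall}\alpha T\wall S\ds\qquad\text{for all }S\in H^1_{\mathrm{in}}.
\end{equation}
This problem is uniquely solvable (Lemma~\ref{lem:temp}). The absorbed heat is
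\[
Q(\Omega,w)=\int_{\Gamma\wall}\alpha\big(T\wall-T(\Omega,w)\big)\ds .
\]

\subsection{The Optimization Problem}

Let $\mathcal A$ be the class of Lipschitz domains that have the given inlet, outlet, and inlet data and satisfy Assumption~\ref{ass}. It is invariant under the flows of fields in $\Xi_0$. To define the tracked subdomain for every member of $\mathcal A$, we fix a bounded open set $\mathcal O$ and put $\Omega\sub=\Omega\cap\mathcal O$. For $\lambda_i\ge0$, $Q\des\in\R$, and $u\des\in L^2(\R^3)^3$ let
\[
J(\Omega,w)=\lambda_1\big(Q(\Omega,w)-Q\des\big)^2+\lambda_2\|w-u\des\|^2_{\Omega\sub}+\lambda_3|\Gamma| .
\]
The problem of \cite{blp} is to minimize $\hat J(\Omega)=J(\Omega,u(\Omega))$ over $\mathcal A$.

If $\V\in\Xi_0$ and $\tilde\Omega=\Phi_1^\V(\Omega)\subset\Omega$, extension by zero identifies $X(\tilde\Omega)$ with the fields in $X(\Omega)$ that vanish in $\Omega\setminus\tilde\Omega$. We always make this identification.

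\begin{Definition}\label{def:attainable}
A field $w\in L^2(\Omega)^3$ is attainable if there are $\V_k\in\Xi_0$ such that the domains $\Omega_k=\Phi_1^{\V_k}(\Omega)$ with boundaries $\Gamma_k$ satisfy
\[
\Omega_k\subset\Omega,\qquad |\supp\V_k|+|\Gamma_k\,\triangle\,\Gamma|\to0,\qquad \|u(\Omega_k)-w\|_\Omega\to0 .
\]
The set of attainable fields is denoted by $\F=\F(\Omega)$.
\end{Definition}

In particular, $|\Omega\setminus\Omega_k|\to0$. A diagonal argument shows that $\F$ is closed in $L^2(\Omega)^3$. Hence it is also closed under weak convergence in $H^1(\Omega)^3$.

\section{Solenoidal Vector Fields}\label{sec:solenoidal}

We use the following classical facts.

\begin{Lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item Let $D$ be a domain with the interior cone condition. Every $f\in L^2(D)$ of mean zero equals $\Div v$ for some $v\in H_0^1(D)^3$ with $\|Dv\|_D\le C(D)\|f\|_D$. If $f$ has compact support in $D$, then so has $v$.
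\item Let $D$ be a Lipschitz domain and let $z\in L^2(D)^3$ be solenoidal. Then
\[
\dist_{L^2}\big(z,C^\infty_{0,\sigma}(D)\big)=\sup\{\langle z\cdot n,\varphi\rangle_{\partial D}:\varphi\in H^1(D),\ \|\nabla\varphi\|_D\le1\}.
\]
In particular, this distance depends only on the normal trace of $z$.
\item A solenoidal $v\in H^1(B_{2r})^3$ can be cut off, i.e., replaced by a solenoidal $v'$ that vanishes in $B_r$ and has the same trace on $\partial B_{2r}$. With $A=B_{2r}\setminus B_r$ we have $\|Dv'\|_A\le C(r^{-1}\|v\|_A+\|Dv\|_A)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (1) is Bogovski\u{\i}'s theorem \cite[Theorem III.3.1]{galdi}. Part (2) holds because the orthogonal complement of $C^\infty_{0,\sigma}(D)$ is $\nabla H^1(D)$ \cite[Chapter I, Theorem 1.4]{temam}. For (3), multiply by a cutoff function and apply (1) on the annulus.
\end{proof}

\begin{Lemma}\label{lem:thin}
Let $M$ be a Lipschitz domain and let $E\subset\overline M$ be compact, such that $M\setminus E$ is connected and satisfies the cone condition. Let $v\in H^1(M)^3$ be solenoidal with $\theta v\in H_0^1(M\setminus E)^3$ for some $\theta\in C_0^\infty(\R^3)$ that equals one near $E$. Then $v$ is the $H^1$ limit of solenoidal fields that vanish near $E$ and have the same trace on $\partial M$ as $v$.
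\end{Lemma}

\begin{proof}
The function $f=\Div(\theta v)$ has mean zero and is supported in a compact subset of $\overline M\setminus E$. We cover this set by finitely many balls and boundary cylinders and join them by chains of balls. This gives a domain $D\subset M$ with the cone condition such that $\overline D\cap E=\emptyset$ and $f=0$ outside $D$. Choose $b\in H^1_0(D)^3$ with $\Div b=f$.

The field $\theta v-b$ is solenoidal and is the limit of fields in $C_0^\infty(M\setminus E)^3$. By Lemma~\ref{lem:basic}(1) these can be corrected to compactly supported solenoidal fields with the same limit. Adding $(1-\theta)v+b$ to them proves the claim.
\end{proof}

In our applications, $E$ consists of finitely many balls, boxes, rectangles, and smooth arcs. They meet each other at right angles, and the arcs meet $\partial M$ along straight segments in a direction in which $\partial M$ is a Lipschitz graph. Then $M\setminus E$ satisfies the cone condition. Since arcs have zero capacity in $\R^3$, the hypothesis on $v$ holds as soon as $v$ vanishes on the balls, boxes, and rectangles, and on $\partial M$ near $E$.

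\section{Analysis of Passive Resistances}\label{sec:resistances}

In this section we show that friction terms can be produced at no cost in perimeter. We then use them to prescribe the outflow from a reservoir.

\subsection{Attainability of Brinkman Flows}

First, we grow spherical obstacles out of the wall.

\begin{Lemma}\label{lem:hair}
Let $B^1,\dots,B^N\subset\Omega$ be disjoint closed balls with radii $r_i$. Let $u_B$ minimize $\|Dw\|_\Omega^2$ among the $w\in X$ that vanish on these balls. There are $\V_\sigma\in\Xi_0$ such that $\Omega_\sigma=\Phi_1^{\V_\sigma}(\Omega)\subset\Omega$, $u(\Omega_\sigma)\to u_B$ in $H^1(\Omega)^3$ as $\sigma\to0$, and
\[
\limsup_{\sigma\to0}\big(|\supp\V_\sigma|+|\Gamma_\sigma\,\triangle\,\Gamma|\big)\le C\sum_i(r_i^3+r_i^2)
\]
with an absolute constant $C$.
\end{Lemma}

\begin{proof}
We join the balls to distinct points of $\Gamma\setminus\Gamma\fix$ by disjoint smooth arcs, each of which avoids the other balls. It suffices to describe the construction for one ball of radius $r$.

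Let the arc $\gamma\colon[-s_0,L+s_0]\to\R^3$ be parametrized by length, with $\gamma(0)\in\Gamma$ and $\gamma(s)\in\Omega$ for $s>0$. On $[-s_0,s_0]$ it is straight and points in the direction in which $\Gamma$ is the graph of a $\Lambda$-Lipschitz function $\phi$ with $\phi(0)=0$. It is also straight on $[L-2r-s_0,L+s_0]$, and it meets the ball in the diameter $\gamma([L-2r,L])$. Let $e_1(s),e_2(s)$ be an orthonormal normal frame that is constant on the straight parts.

Let $r_0(s)$ be the radius of the cross section of the ball at $s$, extended by zero. Then $r_0^2$ is $2r$-Lipschitz. We define $r_\sigma^2$ as $\sigma^2$ plus $(1-\sigma)^{-2}$ times the mollification of $r_0^2$ at scale $\sigma^3$. For small $\sigma$ we have $(1-\sigma)r_\sigma\ge r_0$ and $|r_\sigma r_\sigma'|\le2r$, and $r_\sigma\to r_0$ uniformly. The map
\[
(y,s)\mapsto\gamma(s)+r_\sigma(s)\big(y_1e_1(s)+y_2e_2(s)\big),\qquad|y|\le1,
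\]
is then an embedding, and in these coordinates $\Omega$ is given by $s>\phi(\sigma y)$.

Let $c$ be smooth and nonincreasing, with $c=L+\Lambda\sigma$ on $[0,1-\sigma]$ and $c=0$ near $1$. We take $\V_\sigma=c(|y|)\partial_s$, cut off near $s=-s_0$ and $s=L+s_0$. In the tube, $\Omega_\sigma$ is given by
\[
s>\bar s(y):=\phi(\sigma y)+c(|y|).
\]
Hence $\Omega\setminus\Omega_\sigma$ contains the ball and shrinks to the union of the ball and $\gamma([0,L])$. The volume of the tube tends to that of the ball, and the removed part of $\Gamma$ has area $O(\sigma^2)$.

Put $F=r_\sigma(1+|r_\sigma'|)$. The area element of the new wall is at most $C\big(r_\sigma(\bar s)^2+F(\bar s)|\nabla\bar s|\big)\,\mathrm dy$, and $|\nabla\bar s|\le-\partial_{|y|}\bar s+2\Lambda\sigma$. Integration along rays bounds the new area by
\[
C\Big(\max r_\sigma^2+\int F\ds+\Lambda\sigma\max F\Big)\le Cr^2+o(1),
\]
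because $F\le4r$ on an interval of length $2r+o(1)$ and $F=\sigma$ elsewhere.

Finally, all $w\in X(\Omega_\sigma)$ vanish on the balls, so $\|Dw\|_\Omega^2=\|Du_B\|_\Omega^2+\|D(w-u_B)\|_\Omega^2$. Thus $u(\Omega_\sigma)$ is the best approximation of $u_B$ in $X(\Omega_\sigma)$. It converges to $u_B$ by Lemma~\ref{lem:thin}, applied to the union of the balls and arcs.
\end{proof}

For a measure $\mathfrak m\ge0$ we denote by $u_{\mathfrak m}$ the minimizer of $\|Dw\|_\Omega^2+\int|w|^2\,\mathrm d\mathfrak m$ over $X$. The next lemma rests on Brinkman's law \cite{allaire,dgr}. Since our boundary conditions differ, we include the usual corrector argument.

\begin{Lemma}\label{lem:brinkman}
If $0\le\beta\in C_0^\infty(\Omega)$, then $u_{\beta\dx}\in\F$.
\end{Lemma}

\begin{proof}
The field $v=u_{\beta\dx}$ is smooth in $\Omega$. Let $x_i$ be the centers of a grid of cubes of side $h$. At each $x_i$ with $\beta(x_i)>0$ we place a ball of radius $r_i=\beta(x_i)h^3/(6\pi)$, and we call the resulting Stokes flow $u_h$. As $\sum r_i^2=O(h^3)$, Lemma~\ref{lem:hair} reduces the claim to $u_h\to v$ in $L^2(\Omega)^3$.

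The flow generated by the ball $B_r$ moving with velocity $b$ has the velocity and pressure
\[
\curl\Big(\Big(\frac{3r}{4|x|}-\frac{r^3}{4|x|^3}\Big)\,b\times x\Big),\qquad\frac{3r\,b\cdot x}{2|x|^3},
\]
and the ball exerts the force $6\pi rb$ on the fluid. We center this flow at $x_i$, take $r=r_i$ and $b=-v(x_i)$, extend it by $b$ into the ball, and cut off the vector potential and the pressure inside the cube at scale $h$. The resulting field $z_i$ satisfies $\int Dz_i:D\varphi\dx=\int k_i\cdot\varphi\dx$ for solenoidal $\varphi$ vanishing on the ball. Here $k_i$ is supported in the cube, and
\[
|k_i|\le Cr_ih^{-3}\le C,\qquad\int k_i\dx=-6\pi r_ib=\beta(x_i)v(x_i)h^3 .
\]
Consequently, $\sum k_i\rightharpoonup\beta v$ in $L^2$. Moreover, $\|\sum z_i\|_\Omega^2=O(h^4)$.

Cutting off $v-v(x_i)$ around each ball by Lemma~\ref{lem:basic}(3) changes $v+\sum z_i$ by $o(1)$ in $H^1$ and gives a field $v_h\in X$ that vanishes on the balls. For $\varphi=v_h-u_h$ we obtain
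\[
\|D\varphi\|_\Omega^2=\int_\Omega Dv_h:D\varphi\dx=\int_\Omega\Big(\sum_ik_i-\beta v\Big)\cdot\varphi\dx+o(1)\|D\varphi\|_\Omega=o(1)\|D\varphi\|_\Omega,
\]
by the compactness of the embedding $Z\subset L^2(\Omega)^3$. Hence $u_h\to v$.
\end{proof}

\subsection{Reservoirs}

A \emph{reservoir} is a Lipschitz domain $R\subset\Omega$ with $\overline R\cap\overline{\Gamma\out}=\emptyset$ for which $M=\Omega\setminus\overline R$ is also a Lipschitz domain. We write $\Sigma=\partial R\cap\Omega$, denote the outer normal of $R$ by $\nu$, and put $Z_R=\{v\in Z:v=0\text{ in }R\}$. We say that $W\in X$ \emph{drains} $R$ if $W=g\nu$ on $\Sigma$ with a function $g\ge0$. A strong friction on $\Sigma$ enforces any such outflow.

\begin{Lemma}\label{lem:throttle}
Let $W\in X$ drain the reservoir $R$ and let $0\le\beta\in C_0^\infty(M)$. If $\int_MDW:Dv+\beta W\cdot v\dx=0$ for all $v\in Z_R$, then $\dist_{L^2}(W,\F)\le2\|W\|_R$.
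\end{Lemma}

\begin{proof}
First, let $\mathfrak m=\beta_1\dx+\beta_2\ds|_\Sigma$ with bounded densities $\beta_i\ge0$ of compact support in $\Omega$, and let $\mathfrak m_\eps$ be its mollification. We extend $w\in H^1(\Omega)^3$ to $\R^3$ and use the trace theorem in $H^{3/4}$ to get
\[
\Big|\int|w|^2\,\mathrm d(\mathfrak m_\eps-\mathfrak m)\Big|\le C\sup_{|z|\le\eps}\|w(\cdot+z)-w\|_{H^{3/4}}\|w\|_{H^1}\le C\eps^{1/4}\|w\|_{H^1}^2 .
\]
Hence $u_{\mathfrak m_\eps}\to u_{\mathfrak m}$, and $u_{\mathfrak m}\in\F$ by Lemma~\ref{lem:brinkman}. Next, consider for $k,l>0$ the functional
\[
\mathcal E_k(w)+l\int_\Sigma\frac{|w|^2}{g}\ds,\qquad\mathcal E_k(w)=\int_\Omega|Dw|^2+\beta|w|^2\dx+k\|w\|_R^2,
\]
where $0/0=0$ and $t/0=\infty$ for $t>0$. It is finite at $W$ and is an increasing limit of functionals of the preceding type. By weak lower semicontinuity their minimizers converge weakly to its minimizer $u_{k,l}$, which is therefore attainable.

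For $w\in X$, the field $w-W$ vanishes on $\partial R\cap\Gamma$. Thus $\int_\Sigma w\cdot\nu\ds=\int_\Sigma g\ds$, and
\[
\int_\Sigma\frac{|w|^2}{g}\ds=\int_\Sigma\frac{|w-W|^2}{g}\ds+\int_\Sigma g\ds .
\]
As $l\to\infty$, it follows that $u_{k,l}$ converges weakly to the minimizer $u_k\in\F$ of $\mathcal E_k$ under the constraint $w=W$ on $\Sigma$. This constraint decouples $R$ and $M$, so $u_k=W$ in $M$. Finally, $\mathcal E_k(u_k)\le\mathcal E_k(W)$ gives $\limsup_{k\to\infty}\|u_k\|_R\le\|W\|_R$.
\end{proof}

Every target is close to one that drains a thin reservoir behind the inlet.

\begin{Lemma}\label{lem:inlet}
For $w\in X$ and $\delta>0$ there are a reservoir $R$ and a field $W\in X$ draining it such that $\|W-w\|_\Omega+\|W\|_R<\delta$. Moreover, $g=W\cdot\nu$ is smooth, not identically zero, and compactly supported in a smooth open part $\Sigma\lid$ of $\Sigma$, and it vanishes on a nonempty open subset of $\Sigma\lid$.
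\end{Lemma}

\begin{proof}
Let $\vartheta$ be a smooth vector field that points transversally into $\Omega$ along $\Gamma$ \cite{hmt}. The signed time $\tau(x)$ in which its flow reaches $x$ from $\Gamma$ is Lipschitz near $\Gamma$, and $\vartheta\cdot\nabla\tau=1$. The zero set $\mathcal S$ of a fine mollification of $\tau$ is therefore a smooth closed surface that each trajectory crosses once. After rescaling the time, the flow provides smooth coordinates $(y,s)\in\mathcal S\times(-2,2)$ near $\Gamma$. In them, $\Omega$ is given by $s>\phi(y)$, where $\phi$ is Lipschitz and $|\phi|<1$.

Take a smooth neighborhood in $\mathcal S$ of the projection of $\overline{\Gamma\inn}$ whose closure misses the projection of $\overline{\Gamma\out}$. Let $G$ be a component of it over which the inflow is nonzero. For small $t>0$ choose smooth, uniformly Lipschitz functions with $\phi+t<\phi_t<\phi+2t$, and set
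\[
R=\{y\in G,\ \phi(y)<s<\phi_t(y)\}.
\]
Locally, $R$ and $M$ are unions or intersections of two Lipschitz epigraphs with a common direction, and both sets are connected. Thus $R$ is a reservoir. Its interface consists of $\Sigma\lid=\{y\in G,\ s=\phi_t(y)\}$ and the part $\Sigma\side$ over $\partial G$.

Let $m(y)\,\mathrm dy$ be the projection of $-w\cdot n\ds$ to $G$. Then $0\le m\in L^2(G)$ by Assumption~\ref{ass}. If $j\,\mathrm dy\ds$ is the volume element, the field $Y=mj^{-1}\partial_s$ is solenoidal and tangent to $\Sigma\side$. It has the same normal trace as $w$ on $\partial R\cap\Gamma$, and $Y\cdot\nu\ge0$ on $\Sigma\lid$. We claim that for $D\in\{R,M\}$ and $\varphi\in H^1(D)$
\begin{equation}\label{eq:normal}
\Big|\int_\Sigma(Y-w)\cdot\nu\,\varphi\ds\Big|\le C\big(\|Y-w\|_R+\|w\|_{\Sigma\side}\big)\|\nabla\varphi\|_D,
\end{equation}
with $C$ independent of $t$. For $D=R$ this is the divergence theorem. For $D=M$, let $\tilde\varphi$ equal $\varphi$ above the graph of $\phi_t$ and its even reflection below. Then $\|\nabla\tilde\varphi\|_\Omega\le C\|\nabla\varphi\|_M$, and the integral in \eqref{eq:normal} equals
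\[
\int_R(Y-w)\cdot\nabla\tilde\varphi\dx-\int_{\Sigma\side}w\cdot\nu\,(\varphi-\tilde\varphi)\ds .
\]
On the fixed Lipschitz set $\{y\notin\overline G,\ \phi<s<3/2\}$ the function $\varphi-\tilde\varphi$ vanishes for $s>1$. The trace and Poincar\'e inequalities on this set give $\|\varphi-\tilde\varphi\|_{\Sigma\side}\le C\|\nabla\varphi\|_M$, which proves \eqref{eq:normal}.

The bracket in \eqref{eq:normal} and $\|w\|_R$ tend to zero with $t$. We fix a small $t$. Then we choose $g\ge0$ with the properties in the statement, with the same integral as $Y\cdot\nu$, and so close to $Y\cdot\nu$ in $L^2(\Sigma)$ that
\[
\Big|\int_\Sigma(g-w\cdot\nu)\varphi\ds\Big|\le\frac\delta{10}\|\nabla\varphi\|_D,\qquad\|w\|_R\le\frac\delta{10}.
\]
Let $\tilde g\in C_0^\infty(\Omega)^3$ equal $g\nu$ on $\Sigma$, and let $\theta$ be a cutoff that is one near $\Gamma\fix$ and zero near $\overline\Sigma$. The field $\theta w+\tilde g$ equals $w$ on $\Gamma$ and $g\nu$ on $\Sigma$, and it has zero net flux through $\partial R$ and $\partial M$. Lemma~\ref{lem:basic}(1), used in $R$ and in $M$, turns it into a field $W\in X$ with the same traces. By Lemma~\ref{lem:basic}(2) we can add elements of $C^\infty_{0,\sigma}(D)$ to $W$ such that $\|W-w\|_D<\delta/5$ for both choices of $D$.
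\end{proof}

\section{Attainability of Solenoidal Fields}\label{sec:attainability}

By Lemma~\ref{lem:throttle}, we may inject fluid in the normal direction through the boundary of a reservoir. We now convert a vanishing amount of injected fluid into arbitrary forces.

\subsection{A Viscous Ejector}

We use the parabolic coordinates $\xi+i\eta=\sqrt{x_1+ix_2}$ with $\xi\ge0$ and write $r=\xi^2+\eta^2=|(x_1,x_2)|$. For $0\le a\le1/4$ the ejector $K_a=H\cup P_a\subset B_5$ consists of a box and a blade,
\[
H=[-3,-2]\times[-1,1]\times[-3,3],\qquad P_a=\{\xi\le a,\ x_1\ge-2,\ |x_3|\le2\}.
\]
The blade is a piece of a parabolic cylinder, and $P_0$ is a rectangle. The central object is the stream function
\begin{equation}\label{eq:psi}
\psi_a=(\xi^2-a^2)\frac{\eta}{\xi^2+\eta^2}+2a\arctan\frac\eta\xi,\qquad\xi>a .
\end{equation}
It describes a planar Stokes flow that leaves the parabola $\xi=a$ in the normal direction with total flux $2\pi a$. Its limit $\psi_0$ is not zero, but one of the classical singular edge solutions (cf.\ \cite{moffatt}).

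To localize this flow, let $\chi\in C_0^\infty(-1,1)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Let $\zeta\in C_0^\infty(\{1/4<|\eta|<1\})$ be even with $\zeta\ge\pi|\chi'|$. We put $\Theta=\chi(\xi)\chi(\eta)\chi(x_3)$ and define, outside $K_a$,
\[
U_a=\curl(\Theta\psi_ae_3),\qquad\tilde U=\chi(\xi)\zeta(\eta)\chi(x_3)\nabla\xi .
\]

\begin{Lemma}\label{lem:ejector}
The following holds with constants independent of $a$.
\begin{enumerate}
\item We have $|U_a|\le Cr^{-1/2}$ and $DU_0\notin L^2$. The fields $\tilde U$ and $D\tilde U$ are bounded, and $\Div\tilde U=0$ for $\xi<1/2$.
\item For $a>0$, the field $U_a+a\tilde U$ is a nonnegative multiple of the outer normal of $K_a$ on the curved face and vanishes on the other faces.
\item There are linear functionals $\ell_a$ on $\{v\in H^1(B_5)^3:v=0\text{ on }K_0\}$ with $|\ell_0(v)|\le C\|Dv\|_{B_5}$ and $|\ell_a(v)-\ell_0(v)|\le o(1)\|Dv\|_{B_5}$ as $a\to0$, such that
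\[
\int_{B_5\setminus K_a}DU_a:Dv\dx=\ell_a(v)
\]
for all solenoidal $v$ that vanish on $K_a$ (if $a>0$) or near $K_0$ (if $a=0$).
\item For $a>0$ there is a solenoidal field in $P_a$ with $L^2$ norm at most $C\sqrt a$. Its normal trace equals that of $U_a+a\tilde U$ on $\partial P_a\setminus H$ and is bounded by $C$ on the slot $P_a\cap H$, which has area at most $Ca$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) For $\xi>a$ we have $a^2\le r$, so $|\nabla^k\psi_a|\le C_kr^{1/2-k}$. Near the origin, $U_0$ is nonzero and homogeneous of degree $-1/2$ in $(x_1,x_2)$, whence $DU_0\notin L^2$. The field $\tilde U$ vanishes near $r=0$. The statement on its divergence follows from $\Delta\xi=0$ and $\nabla\xi\cdot\nabla\eta=0$.

(2) Put $h=\eta/r$. On $\xi=a$ we have $\partial_\xi\psi_a=2ah-2ah=0$. Since $\nabla\eta\times e_3=\nabla\xi$, it follows that
\[
U_a+a\tilde U=\chi(x_3)k_a'(\eta)\nabla\xi\quad\text{on }\xi=a,\qquad k_a(\eta)=2a\chi(\eta)\arctan\frac\eta a+a\int_0^\eta\zeta .
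\]
The function $k_a$ is odd, $|k_a|\le Ca$, and the choice of $\zeta$ gives $0\le k_a'\le C$. The supports of $U_a$ and $\tilde U$ lie in $\{x_1>-1,\ |x_3|<1\}$ and miss the other faces.

(3) The function $h=-\operatorname{Im}(x_1+ix_2)^{-1/2}$ is harmonic, and so are $\eta$ and $\arctan(\eta/\xi)$. From $\xi^2=(r+x_1)/2$ we get
\[
\psi_a=\frac\eta2+\Big(\frac{x_1}2-a^2\Big)h+2a\arctan\frac\eta\xi,\qquad\Delta\psi_a=\partial_1h .
\]
Hence $u_a=\curl(\psi_ae_3)$ satisfies $\Delta u_a=\nabla p$ with $p=\partial_2h=O(r^{-3/2})$. Let $f_a=-\Delta U_a+\nabla(\Theta p)$ for $\xi>a$ and $f_a=0$ otherwise. Where $\xi,|\eta|<1/2$ we have
\[
f_a=-\chi''(x_3)u_a+\chi'(x_3)\,p\,e_3\qquad(\xi>a),
\]
and elsewhere $f_a$ is uniformly bounded. Thus $|rf_a|\le Cr^{-1/2}$, and $rf_a\to rf_0$ in $L^2$ by dominated convergence.

The $f_a$ are supported in the cylinder $\{r<2,\ |x_3|<1\}$. Each circle about its axis meets $P_0$, so the Poincar\'e inequality on these circles gives $\|v/r\|\le2\|Dv\|$ on the cylinder. Therefore $\ell_a(v)=\int f_a\cdot v\dx$ satisfies the estimates. The identity follows by integration by parts.

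(4) With $\tau=\sqrt{a^2-x_1}$, the cross section of the blade is $|x_2|\le2a\tau$. We take the field
\[
\curl\Big(\chi(x_3)\,\frac{x_2\,k_a(\tau)}{2a\tau}\,e_3\Big).
\]
On the curved face, $x_2=2a\eta$ and $\tau=|\eta|$, so the stream function equals $\chi(x_3)k_a(\eta)$. This gives the required normal trace. The two nonzero components are bounded by $|k_a(\tau)|/(2a\tau)$ and $|(k_a(\tau)/\tau)'|/2$, hence by $C/\tau$. On the slot we have $\tau>1$. Finally, $|\mathrm dx_1|=2\tau\,\mathrm d\tau$ yields $\int_{P_a}\tau^{-2}\dx\le Ca$.
\end{proof}

Next, we arrange that the ejector exerts a net force. Let $\mathcal Y$ be the Hilbert space of solenoidal $v\in L^6(\R^3)^3$ with $Dv\in L^2$, and let $\mathcal Y_0$ be the subspace of fields vanishing on $K_0$. By Lemma~\ref{lem:basic}(3) on large balls, compactly supported fields are dense in $\mathcal Y_0$. For $0\le\beta\in C_0^\infty(\R^3\setminus\overline{B_5})$ and $b\in\R^3$, let $v_b^\beta\in b+\mathcal Y$ be the unique field that vanishes on $K_0$ and satisfies
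\begin{equation}\label{eq:exterior}
\int_{\R^3}Dv_b^\beta:D\varphi+\beta v_b^\beta\cdot\varphi\dx=0\qquad\text{for all }\varphi\in\mathcal Y_0 .
\end{equation}
We define $F_\beta\in\R^3$ by $F_\beta\cdot b=-\ell_0(v_b^\beta)$.

\begin{Lemma}\label{lem:force}
There is such a $\beta$, supported in a closed ball disjoint from $\overline{B_5}$, with $F_\beta\ne0$.
\end{Lemma}

\begin{proof}
Let $z\in\mathcal Y_0$ satisfy $\int Dz:D\varphi\dx=\ell_0(\varphi)$ for all $\varphi\in\mathcal Y_0$. The field $U_0-z$ solves the Stokes equations in the connected set $\R^3\setminus K_0$ and is analytic there. It is not zero, since $DU_0\notin L^2$. Hence $z\neq0$ on a dense subset of $\R^3\setminus\overline{B_5}$.

By interior estimates, $v_b^0(x)\to b$ as $|x|\to\infty$. We can thus choose a distant point $x_0$ and a vector $b$ with $v_b^0(x_0)\cdot z(x_0)>0$, and then $\beta$ concentrated near $x_0$ with $\int\beta v_b^0\cdot z\dx>0$. Testing \eqref{eq:exterior} with $z$ gives
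\[
(F_{t\beta}-F_0)\cdot b=-\int D(v_b^{t\beta}-v_b^0):Dz\dx=t\int\beta v_b^{t\beta}\cdot z\dx .
\]
This is positive for small $t>0$, because $v_b^{t\beta}-v_b^0\to0$ in $\mathcal Y$. Hence $F_0$ and $F_{t\beta}$ do not both vanish.
\end{proof}

We fix this $\beta$ for the rest of the section.

\subsection{Small Ejectors Act as Point Forces}

Let $R$ be a reservoir. For $f\in L^2(\Omega)^3$, let $v_f\in Z_R$ solve $\int Dv_f:D\varphi\dx=\int f\cdot\varphi\dx$ for all $\varphi\in Z_R$. By interior regularity, $f\mapsto v_f$ is continuous into $H^2_{\mathrm{loc}}(M)^3$. For $x\in M$ and $F\in\R^3$ we can therefore define the flow $\mathcal G_{x,F}\in L^2(\Omega)^3$ of a point force by
\[
\int_\Omega\mathcal G_{x,F}\cdot f=F\cdot v_f(x).
\]
If $f$ is orthogonal to all $\mathcal G_{x,F}$, then $v_f=0$, so $f$ is orthogonal to $Z_R$. Thus
\begin{equation}\label{eq:span}
Z_R\subset\overline{\operatorname{span}}^{L^2}\{\mathcal G_{x,F}:x\in M,\ F\in\R^3\}.
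\end{equation}

Let $x^1,\dots,x^N\in M$ be distinct and let $F^1,\dots,F^N\neq0$. We write $F^j=t_jO_jF_\beta$ with $t_j>0$ and rotations $O_j$, and put $\Lambda_j(y)=x^j+\eps O_jy$. For small $\eps$ we define
\[
K_a^\eps=\bigcup_j\Lambda_j(K_a),\qquad\beta^\eps=\eps^{-2}\sum_j\beta\circ\Lambda_j^{-1},\qquad U_a^\eps=\eps^{-1}\sum_jt_jO_jU_a\circ\Lambda_j^{-1},
\]
and $\tilde U^\eps$ in the same way as $U_a^\eps$. Further, let $Z^\eps=\{v\in Z_R:v=0\text{ on }K_0^\eps\}$ and
\[
\mathcal B^\eps(v,\varphi)=\int Dv:D\varphi+\beta^\eps v\cdot\varphi\dx,\qquad\ell_a^\eps(\varphi)=\sum_jt_j\,\ell_a(O_j^\top\varphi\circ\Lambda_j).
\]
The supports of $U_a$ and $\beta$ are disjoint. Hence Lemma~\ref{lem:ejector} and scaling give, for $a>0$,
\begin{equation}\label{eq:scaled}
\|U_a^\eps\|^2_{\Omega\setminus K_a^\eps}\le C\eps,\qquad\mathcal B^\eps(U_a^\eps,\varphi)=\ell_a^\eps(\varphi)\quad\text{for all }\varphi\in Z_R\text{ vanishing on }K_a^\eps .
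\end{equation}

\begin{Lemma}\label{lem:point}
Let $z^\eps\in Z^\eps$ solve $\mathcal B^\eps(z^\eps,\varphi)=-\ell_0^\eps(\varphi)$ for all $\varphi\in Z^\eps$. Then $z^\eps\to\sum_j\mathcal G_{x^j,F^j}$ strongly in $L^2(\Omega)^3$ as $\eps\to0$.
\end{Lemma}

\begin{proof}
Let $f_\eps\rightharpoonup f$ in $L^2(\Omega)^3$ along a sequence $\eps\to0$, and let $v^\eps\in Z^\eps$ solve $\mathcal B^\eps(v^\eps,\varphi)=\int f_\eps\cdot\varphi\dx$ for all $\varphi\in Z^\eps$. Then $v^\eps$ minimizes $\int|D(v-v_{f_\eps})|^2+\beta^\eps|v|^2\dx$ over $Z^\eps$.

Near the points $x^j$, the fields $v_{f_\eps}$ are bounded in $W^{1,6}$ and converge uniformly to $v_f$. We cut them off in balls of radius $C\eps$ that contain $K_0^\eps$ and $\supp\beta^\eps$. By Lemma~\ref{lem:basic}(3), this gives a competitor with energy $O(\eps)$. Therefore
\[
\|D(v^\eps-v_{f_\eps})\|_\Omega+\|v^\eps-v_{f_\eps}\|_{L^6(\Omega)}\le C\eps^{1/2}.
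\]
After composition with $\Lambda_j$, both norms are bounded. Moreover, $O_j^\top v_{f_\eps}\circ\Lambda_j\to b_j:=O_j^\top v_f(x^j)$ in $H^1_{\mathrm{loc}}(\R^3)$. Hence $O_j^\top v^\eps\circ\Lambda_j$ is bounded in $H^1_{\mathrm{loc}}$, and each weak limit point lies in $b_j+\mathcal Y$ and vanishes on $K_0$.

The rescaled right-hand side $\eps^2O_j^\top f_\eps\circ\Lambda_j$ has $L^2$ norm $O(\eps^{1/2})$. Thus the limit satisfies \eqref{eq:exterior} for compactly supported $\varphi$, and by density it equals $v_{b_j}^\beta$. We conclude that
\[
\int_\Omega f_\eps\cdot z^\eps\dx=-\ell_0^\eps(v^\eps)\to\sum_jt_jF_\beta\cdot b_j=\sum_jF^j\cdot v_f(x^j).
\]
The choice $f_\eps=f$ proves weak convergence of $z^\eps$. The choice $f_\eps=z^\eps$ then proves convergence of the norms.
\end{proof}

\subsection{Connecting the Ejectors to the Reservoir}

We can now prove the main result. The order of the choices matters: first the reservoir, then the size $\eps$ of the ejectors, then the supply tubes, and last the thickness $a$ of the blades.

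\begin{Theorem}\label{thm:main}
For every $\Omega\in\mathcal A$, the set $\F(\Omega)$ of attainable fields is the closure of $X(\Omega)$ in $L^2(\Omega)^3$. In particular, $u(\Omega)+z$ is attainable for every solenoidal $z\in L^2(\Omega)^3$ with $z\cdot n=0$ on $\Gamma$.
\end{Theorem}

\begin{proof}
Since $u(\Omega_k)\in X$, the set $\F$ is contained in the closure of $X$. The last statement follows from the first by Lemma~\ref{lem:basic}(2). As $\F$ is closed, it remains to show that $\dist_{L^2}(w,\F)\le C(\Omega)\delta$ for all $w\in X$ and $\delta>0$.

\subsubsection*{Choice of the Ejectors}
Let $R$, $W$, and $g$ be given by Lemma~\ref{lem:inlet}. Let $W_0\in W+Z_R$ satisfy $\int DW_0:D\varphi\dx=0$ for all $\varphi\in Z_R$. By \eqref{eq:span} there are distinct points and nonzero forces with $\|W_0+\sum_j\mathcal G_{x^j,F^j}-W\|_\Omega<\delta$.

The field $W_0$ is smooth in $M$. Cutting it off in balls of radius $C\eps$ that contain $K_0^\eps\cup\supp\beta^\eps$ gives a field $W_0^\eps$ with $\|W_0^\eps-W_0\|_{H^1}=O(\eps^{1/2})$. By Lemma~\ref{lem:point} and \eqref{eq:scaled} we can fix $\eps$ such that $V=W_0^\eps+z^\eps\in W+Z_R$ satisfies
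\begin{equation}\label{eq:V}
\|V-W\|_\Omega+\sup_a\|U_a^\eps\|_{\Omega\setminus K_a^\eps}<\delta,\qquad\sup_{0\neq\varphi\in Z^\eps}\frac{|\mathcal B^\eps(V,\varphi)+\ell_0^\eps(\varphi)|}{\|D\varphi\|_\Omega}<\delta .
\end{equation}

\subsubsection*{Choice of the Tubes}
We join the rear face of each box $\Lambda_j(H)$ to a point of $\Sigma\lid\setminus\supp g$ by a smooth arc in $M$. The arcs are disjoint, and near their ends they are straight and orthogonal to these surfaces. Otherwise they avoid $K_{1/4}^\eps$, $\supp\beta^\eps$, and the convex sets $\Lambda_j(\{\xi,|\eta|,|x_3|\le1\})$, which carry $U_a^\eps$ and $\tilde U^\eps$. By Lemma~\ref{lem:thin}, we may change $V$ slightly within $W+Z_R$ so that it vanishes in $M$ near $K_0^\eps$ and near the arcs, while \eqref{eq:V} remains valid.

We thicken the arcs to closed tubes, which are so thin that $V$ vanishes on them and that they still avoid the sets above and $\supp g$. Let $R_a$ be the interior of the union of $\overline R$, the tubes, and $K_a^\eps$. For $0<a\le1/4$ this is a reservoir, with complement $M_a$ and interface $\Sigma_a$. Let $R_*$ be the Lipschitz domain obtained in the same way without the blades. It does not depend on $a$. From now on, $a$ is so small that $V=0$ on $K_a^\eps$. Then $\|V\|_{R_a}=\|W\|_R<\delta$.

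\subsubsection*{The Flow Outside the Reservoir}
Let $\tilde g\in C_0^\infty(\Omega)^3$ equal $g\nu$ on $\Sigma$ and vanish near the tubes and $K^\eps_{1/4}$. As $\int_\Sigma g\ds>0$, there is a constant $c$ for which $\Div(\tilde U^\eps-c\tilde g)$ has mean zero on $M_{1/4}$. This divergence vanishes on $M_a\setminus M_{1/4}$. Hence there is $b\in H_0^1(M_{1/4})^3$ such that $\tilde V=\tilde U^\eps-c\tilde g+b$ is solenoidal on every $M_a$. Its norm in $H^1(M_a)$ is bounded independently of $a$.

On $M_a$ we set
\[
W_a=V+U_a^\eps+a\tilde V+e_a,
\]
where $e_a\in Z_{R_a}$ is determined by $\mathcal B^\eps(W_a,\varphi)=0$ for all $\varphi\in Z_{R_a}$. Since $Z_{R_a}\subset Z^\eps$, we infer from \eqref{eq:scaled}, \eqref{eq:V}, and Lemma~\ref{lem:ejector}(3) that $\|De_a\|_\Omega\le\delta+o(1)$ as $a\to0$. Therefore
\begin{equation}\label{eq:outside}
\|W_a-W\|_{M_a}\le C(\Omega)\delta+o(1).
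\end{equation}
The trace of $W_a$ on $\Sigma_a$ equals $(1-ca)g\nu$ on $\Sigma\cap\Sigma_a$, is a nonnegative multiple of the outer normal on the blades, and vanishes elsewhere.

\subsubsection*{The Flow Inside the Reservoir}
The field $U_a^\eps+a\tilde V$ is solenoidal in $M_a$ and vanishes on $\Gamma\cap\partial M_a$, so its net flux through $\Sigma_a$ is zero. Its trace on $\Sigma_a$ is smooth and compactly supported in smooth faces. By Lemma~\ref{lem:basic}(1), this trace has a solenoidal extension $E_a\in H^1(R_a)^3$ that vanishes on $\Gamma\cap\partial R_a$.

There is also a solenoidal field of $L^2(R_a)$ norm $O(\sqrt a)$ with the same normal trace. In the blades, we take the rescaled fields of Lemma~\ref{lem:ejector}(4). In $R_*$, we take the gradient of the harmonic function whose Neumann data are $-cag$ on $\Sigma\cap\partial R_*$, the normal traces of these fields on the slots, and zero elsewhere. These data have mean zero and $L^2(\partial R_*)$ norm $O(\sqrt a)$, and $R_*$ is fixed.

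By Lemma~\ref{lem:basic}(2) we can thus add an element of $C^\infty_{0,\sigma}(R_a)$ to $E_a$ such that $\|E_a\|_{R_a}\to0$. We put $W_a=V+E_a$ in $R_a$. Then
\begin{equation}\label{eq:inside}
\|W_a\|_{R_a}\le\delta+o(1),\qquad\|W_a-W\|_{R_a}\le\delta+o(1).
\end{equation}

For small $a$, the field $W_a\in X$ drains $R_a$ and satisfies the hypothesis of Lemma~\ref{lem:throttle} with the coefficient $\beta^\eps$. With \eqref{eq:outside} and \eqref{eq:inside} we arrive at
\[
\dist_{L^2}(w,\F)\le\|w-W\|_\Omega+\|W-W_a\|_\Omega+2\|W_a\|_{R_a}\le C(\Omega)\delta+o(1).\qedhere
\]
\end{proof}

\begin{Remark*}
The theorem is false in the plane. If $\Omega\subset\R^2$ is simply connected, the curve $\Gamma_k$ stays within the distance $|\Gamma_k\setminus\Gamma|$ of $\Gamma$. Hence $\Omega_k$ eventually contains any compact subset of $\Omega$, and every attainable field solves the Stokes equations in $\Omega$. The theorem also fails under a fixed bound on the dissipation $\|Du(\Omega_k)\|_\Omega^2$, which confines the velocities to a compact subset of $L^2(\Omega)^3$.
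\end{Remark*}

\section{Consequences for the Optimization Problem}\label{sec:consequences}

We first show that the added wall does not affect the temperature in the limit. Afterwards, we turn to local minimizers.

\subsection{Elimination of the Stokes System}

Our velocities are large and may re-enter at the outlet, so $c_w$ need not be coercive. The classical maximum principle argument for noncoercive equations (\cite[Theorem 8.1]{gt}, see also \cite{droniou}) is sufficient for our purposes.

\begin{Lemma}\label{lem:temp}
For $w\in X$, the form $c_w$ induces an isomorphism of $H^1_{\mathrm{in}}$ onto its dual. The solution of \eqref{eq:temp} satisfies $|T|\le m:=\max(\|T\inn\|_{L^\infty},\max_{\overline\Omega}|T\wall|)$.
\end{Lemma}

\begin{proof}
Let $T$ be a solution with $k^*=\operatorname{ess\,sup}T\in(m,\infty]$. For $m\le k<k^*$ we test with $T_k=(T-k)_+\neq0$. The boundary term has a favorable sign, and the Sobolev inequality gives
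\[
\kappa\|\nabla T_k\|_\Omega^2\le C\|w\|_{L^3(\{k<T<k^*\})}\|\nabla T_k\|_\Omega^2 .
\]
This is impossible as $k\nearrow k^*$. The same argument applies to $-T$, and for zero data it proves uniqueness. The convective term is compact, so the Fredholm alternative completes the proof.
\end{proof}

\begin{Theorem}\label{thm:relax}
Let $\Omega\in\mathcal A$ and $w\in X(\Omega)$, and let $\Omega_k$ be domains that realize $w$ in the sense of Definition~\ref{def:attainable}. Then $\hat J(\Omega_k)\to J(\Omega,w)$. Consequently,
\[
\inf_{\Omega\in\mathcal A}\hat J(\Omega)=\inf_{\Omega\in\mathcal A}\ \inf_{w\in X(\Omega)}J(\Omega,w).
\]
\end{Theorem}

\begin{proof}
Only the convergence of the absorbed heat needs an argument. Let $u_k=u(\Omega_k)$ and $T_k=T(\Omega_k,u_k)$, so that $|T_k|\le m$. We test with $T_k-T\inn$ and bound the convective term by $C\|u_k\|_\Omega\|\nabla T_k\|_{\Omega_k}$. This shows that $\|\nabla T_k\|_{\Omega_k}$ is bounded. Along a subsequence,
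\[
1_{\Omega_k}T_k\rightharpoonup T,\quad1_{\Omega_k}\nabla T_k\rightharpoonup q\quad\text{in }L^2(\Omega),\qquad1_{\Gamma\cap\Gamma_k}T_k\rightharpoonup\vartheta\quad\text{in }L^2(\Gamma).
\]
The normals of $\Omega_k$ and $\Omega$ agree a.e.\ on $\Gamma\cap\Gamma_k$, and $|\Gamma_k\setminus\Gamma|\to0$. The divergence theorem on $\Omega_k$ therefore gives in the limit
\[
\int_\Omega q\cdot\varphi+T\Div\varphi\dx=\int_\Gamma\vartheta\,\varphi\cdot n\ds\qquad\text{for all }\varphi\in C^\infty(\R^3)^3 .
\]
Hence $T\in H^1(\Omega)$, with gradient $q$ and trace $\vartheta$.

For bounded $S\in H^1_{\mathrm{in}}$ we can pass to the limit in the equation for $T_k$, because $u_k\to w$ strongly in $L^2$ and the integrands on $\Gamma_k\setminus\Gamma$ are bounded. Such $S$ are dense, so $T=T(\Omega,w)$. The convergence of the traces now gives $Q(\Omega_k,u_k)\to Q(\Omega,w)$ for the whole sequence. The equality of the infima follows from Theorem~\ref{thm:main}.
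\end{proof}

\subsection{Local Minimizers}

We call $\Omega\in\mathcal A$ a \emph{local minimizer} if $\hat J(\Omega)\le\hat J(\tilde\Omega)$ for all $\tilde\Omega\in\mathcal A$ for which $|\Omega\,\triangle\,\tilde\Omega|+\big||\Gamma|-|\tilde\Gamma|\big|$ is sufficiently small. Theorems~\ref{thm:main} and~\ref{thm:relax}, applied to $\tilde\Omega$, improve this inequality to
\begin{equation}\label{eq:strong}
\hat J(\Omega)\le J(\tilde\Omega,w)\qquad\text{for all such }\tilde\Omega\text{ and all }w\in X(\tilde\Omega).
\end{equation}

\begin{Theorem}\label{thm:local}
Let $\lambda_1>0$ and $\Gamma\out\not\subset\overline{\mathcal O}$. Let $\Omega$ be a local minimizer and $u=u(\Omega)$. Then:
\begin{enumerate}
\item The heat target is met exactly, i.e., $Q(\Omega,u)=Q\des$.
\item If $\lambda_2>0$, then $u$ minimizes $\|w-u\des\|_{\Omega\sub}$ over all $w\in X(\Omega)$.
\item If $\lambda_3>0$, then $\Gamma\setminus(\Gamma\fix\cup\overline{\mathcal O})$ is stationary for the area, i.e., $\int_\Gamma\Div_\Gamma\V\ds=0$ for all $\V\in\Xi_0$ that vanish near $\overline{\mathcal O}$.
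\end{enumerate}
\end{Theorem}

\begin{proof}
(1) Let $T=T(\Omega,u)$, and let $S\in H^1_{\mathrm{in}}$ solve $c_u(\hat T,S)=\int_{\Gamma\wall}\alpha\hat T\ds$ for all $\hat T\in H^1_{\mathrm{in}}$. By Lemma~\ref{lem:temp}, the map $w\mapsto Q(\Omega,w)$ is differentiable, and its derivative at $u$ in the direction $z\in Z$ is $\rho C_p\int_\Omega S\nabla T\cdot z\dx$. Thus \eqref{eq:strong} gives
\begin{equation}\label{eq:euler}
\lambda_1\rho C_p\big(Q(\Omega,u)-Q\des\big)\int_\Omega S\nabla T\cdot z\dx+\lambda_2\int_{\Omega\sub}(u-u\des)\cdot z\dx=0\qquad\text{for all }z\in Z.
\end{equation}
The functions $u$, $T$, and $S$ are analytic in $\Omega$. Moreover, $S\not\equiv0$, and $T$ is not constant because $T\wall>\sup T\inn$. Hence $S\nabla T\neq0$ a.e.\ in $\Omega$.

Suppose that $Q(\Omega,u)\neq Q\des$. Let $B$ be a small boundary cylinder around a point of the outlet, with $\overline B\cap\Gamma\subset\Gamma\out$ and $B\cap\mathcal O=\emptyset$. Near $\overline B$, the function $S$ solves $\Div(\kappa\nabla S+\rho C_puS)=0$ with the natural boundary condition. After flattening and reflection this is an interior equation with a lower order coefficient in $L^6$. Its solutions are locally bounded \cite{stampacchia}, so $S\in L^\infty(\Omega\cap B)$.

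Every field in $C^\infty_{0,\sigma}(B)$ restricts to an element of $Z$. Hence \eqref{eq:euler} yields $1_\Omega S\nabla T=\nabla q$ in $B$, where $q\in H^1(B)$ can be taken to vanish in $B\setminus\overline\Omega$. Since $\nabla q\neq0$ a.e.\ in $B\cap\Omega$, also $q\neq0$ a.e.\ there. We extend $T$ to $H^1(B)$ and put $\theta_j(q)=\min(1,j|q|)$. Then
\[
\curl\big(\theta_j(q)\nabla T\big)=\theta_j'(q)\,\nabla q\times\nabla T=0\qquad\text{in }B .
\]
Letting $j\to\infty$ shows that $1_\Omega\nabla T=\nabla\tilde T$ for some $\tilde T\in H^1(B)$ that vanishes in $B\setminus\overline\Omega$.

Testing \eqref{eq:temp} with functions in $C_0^\infty(B)$ gives $\kappa\Delta\tilde T=\rho C_p1_\Omega u\cdot\nabla\tilde T$ in $B$. As $u\in L^6$, elliptic regularity yields first $\tilde T\in W^{2,3/2}_{\mathrm{loc}}(B)$ and then $\tilde T\in H^2_{\mathrm{loc}}(B)$. By Wolff's theorem \cite{wolff}, an $H^2_{\mathrm{loc}}$ function on a domain in $\R^3$ that satisfies $|\Delta\tilde T|\le b|\nabla\tilde T|$ with $b\in L^3_{\mathrm{loc}}$ and vanishes on an open set vanishes identically. Thus $\nabla T=0$ in $B\cap\Omega$, which is a contradiction.

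(2) By (1), equation \eqref{eq:euler} reduces to the optimality condition of this convex problem.

(3) Let $\Phi_t=\Phi_t^\V$, $\Omega_t=\Phi_t(\Omega)$, and $w_t=(D\Phi_t\,u/\det D\Phi_t)\circ\Phi_t^{-1}\in X(\Omega_t)$. The velocity tracking term of $J(\Omega_t,w_t)$ does not depend on $t$. When \eqref{eq:temp} is pulled back to $\Omega$, its bilinear form and its data change by $O(t)$. Hence $Q(\Omega_t,w_t)=Q\des+O(t)$ by Lemma~\ref{lem:temp} and (1). It follows that
\[
J(\Omega_t,w_t)=\hat J(\Omega)+\lambda_3t\int_\Gamma\Div_\Gamma\V\ds+O(t^2),
\]
and \eqref{eq:strong} for both signs of $t$ proves the claim.
\end{proof}

\begin{Remark*}
Parts (1) and (2) say that the adjoint temperature and the adjoint velocity of \cite{blp} vanish identically. Part (3) excludes every domain whose wall has an edge, or a smooth piece of nonzero mean curvature, outside $\Gamma\fix\cup\overline{\mathcal O}$. This applies to the plate-shaped coolers of \cite{blp_model}. It does not conflict with the computations there, which search a much smaller class of shapes.
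\end{Remark*}

Finally, we combine part (3) with the cone argument for minimal surfaces, which is due to Hildebrandt \cite{hildebrandt}.

\begin{Corollary}\label{cor:nonexistence}
Let $\lambda_1,\lambda_3>0$ and $\Gamma\out\not\subset\overline{\mathcal O}$. Suppose that, in suitable Cartesian coordinates, $\Gamma\fix\cup\overline{\mathcal O}$ lies in the double cone $\{x_1^2+x_2^2<x_3^2\}$, with inlet and outlet in different halves. Then $\hat J$ has no local minimizer, and hence no global one, for any $\lambda_2\ge0$, $Q\des$, and $u\des$.
\end{Corollary}

\begin{proof}
Let $h=x_1^2+x_2^2-x_3^2$ and choose $\delta>0$ with $h<-2\delta$ on $\Gamma\fix\cup\overline{\mathcal O}$. Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,-\delta]$ and $\theta'>0$ elsewhere. For a local minimizer, we apply Theorem~\ref{thm:local}(3) to $\theta(h)\nabla h$, cut off far from $\Omega$. This gives
\[
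\int_\Gamma\theta'(h)|\nabla_\Gamma h|^2+4\theta(h)n_3^2\ds=0 .
\]
Almost everywhere on $\Gamma'=\Gamma\cap\{h>-\delta\}$ we thus have $n_3=0$ and $\nabla h\parallel n$, and so $x_3=0$. But $n=\pm e_3$ a.e.\ on $\Gamma\cap\{x_3=0\}$, whence $|\Gamma'|=0$. On the other hand, the bounded connected set $\Omega$ meets the plane $x_3=0$, and so does $\Gamma$. Hence $\Gamma'$ is nonempty and relatively open, which is a contradiction.
\end{proof}

The geometric hypotheses hold, for example, if $\Gamma\inn\cup\mathcal O$ and $\Gamma\out$ lie in two balls of equal radius whose centers are at least three radii apart.

\section{Conclusion and Outlook}

We have determined the velocities that a three-dimensional cooler with a fixed inflow can approach in $L^2$ through deformations of vanishing volume and area. Only incompressibility and the boundary data restrict them. The perimeter term therefore does not regularize the flow, and the infimum of the cost functional is the same as for a freely stirred coolant. This led to rigid conditions on local minimizers and to geometries without any minimizer.

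These results concern the mathematical model: the construction uses arbitrarily fine structures and arbitrarily high pressures. It would be useful to know how fast the dissipation must grow as the tracking error tends to zero, and to identify the relaxed problem when the pressure drop is part of the cost functional. We have also not settled the planar case with arbitrarily many holes, to which the obstruction noted after Theorem~\ref{thm:main} does not apply.

\begin{thebibliography}{99}

\bibitem{alben} S.~Alben, \emph{Optimal convection cooling flows in general 2D geometries}, J. Fluid Mech., 814 (2017), pp.~484--509.

\bibitem{allaire} G.~Allaire, \emph{Homogenization of the Navier--Stokes equations in open sets perforated with tiny holes I}, Arch. Rational Mech. Anal., 113 (1991), pp.~209--259.

\bibitem{blp} S.~Blauth, C.~Leith\"auser, and R.~Pinnau, \emph{Shape sensitivity analysis for a microchannel cooling system}, J. Math. Anal. Appl., 492 (2020), 124476.

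\bibitem{blp_model} S.~Blauth, C.~Leith\"auser, and R.~Pinnau, \emph{Model hierarchy for the shape optimization of a microchannel cooling system}, Z. Angew. Math. Mech., 101 (2021); arXiv:1911.06819.

\bibitem{borrvall} T.~Borrvall and J.~Petersson, \emph{Topology optimization of fluids in Stokes flow}, Internat. J. Numer. Methods Fluids, 41 (2003), pp.~77--107.

\bibitem{buttazzo} G.~Buttazzo and G.~Dal Maso, \emph{Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions}, Appl. Math. Optim., 23 (1991), pp.~17--49.

\bibitem{camar} M.~Camar-Eddine and P.~Seppecher, \emph{Determination of the closure of the set of elasticity functionals}, Arch. Ration. Mech. Anal., 170 (2003), pp.~211--245.

\bibitem{chenais} D.~Chenais and E.~Zuazua, \emph{Controllability of an elliptic equation and its finite difference approximation by the shape of the domain}, Numer. Math., 95 (2003), pp.~63--99.

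\bibitem{cioranescu} D.~Cioranescu and F.~Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, pp.~45--93.

\bibitem{dgr} L.~Desvillettes, F.~Golse, and V.~Ricci, \emph{The mean-field limit for solid particles in a Navier--Stokes flow}, J. Stat. Phys., 131 (2008), pp.~941--967.

\bibitem{droniou} J.~Droniou, \emph{Non-coercive linear elliptic problems}, Potential Anal., 17 (2002), pp.~181--203.

\bibitem{galdi} G.~P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.

\bibitem{gt} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{hildebrandt} S.~Hildebrandt, \emph{Maximum principles for minimal surfaces and for surfaces of continuous mean curvature}, Math. Z., 128 (1972), pp.~253--269.

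\bibitem{hmt} S.~Hofmann, M.~Mitrea, and M.~Taylor, \emph{Geometric and transformational properties of Lipschitz domains, Semmes--Kenig--Toro domains, and other classes of finite perimeter domains}, J. Geom. Anal., 17 (2007), pp.~593--647.

\bibitem{lpf} C.~Leith\"auser, R.~Pinnau, and R.~Fe{\ss}ler, \emph{Approximate controllability of linearized shape-dependent operators for flow problems}, ESAIM Control Optim. Calc. Var., 23 (2017); arXiv:1412.4352.

\bibitem{moffatt} H.~K. Moffatt, \emph{Viscous and resistive eddies near a sharp corner}, J. Fluid Mech., 18 (1964), pp.~1--18.

\bibitem{olesen} L.~H. Olesen, F.~Okkels, and H.~Bruus, \emph{A high-level programming-language implementation of topology optimization applied to steady-state Navier--Stokes flow}, Internat. J. Numer. Methods Engrg., 65 (2006), pp.~975--1001.

\bibitem{spagnolie} S.~E. Spagnolie and E.~Lauga, \emph{Jet propulsion without inertia}, Phys. Fluids, 22 (2010), 081902.

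\bibitem{stampacchia} G.~Stampacchia, \emph{Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier, 15 (1965), pp.~189--257.

\bibitem{temam} R.~Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1977.

\bibitem{touboul} J.~Touboul, \emph{Controllability of the heat and wave equations and their finite difference approximations by the shape of the domain}, arXiv:0705.4221.

\bibitem{wolff} T.~H. Wolff, \emph{A property of measures in $\R^N$ and an application to unique continuation}, Geom. Funct. Anal., 2 (1992), pp.~225--284.

\end{thebibliography}

\end{document}
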